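\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\barmu}{\overline{\mu}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}

\title{Learning the Average User From Untrusted Batches:\\ The Computational Price of Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning from untrusted batches when the honest users are not identical. Each user sends $k$ samples from a domain of size $n$, an $\eps$-fraction of the users are adversarial, and the distributions of the others lie in a total variation ball of radius $\omega$. When the goal is the average honest distribution, the filter of Chen, Li, and Moitra pays $\sqrt{\eps}\,\omega$ for this diversity, while an exponential-time estimator pays only $\eps\omega$.

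We determine how much of this gap can be closed efficiently. For every integer $q\ge1$, with between roughly $n^q$ and $n^{q+1}$ batches, the price of efficiency is
\[\eps^{1-1/(2q)}\cdot\min\{\omega,\sqrt{\omega/k}\},\]
capped at $\eps$ and up to factors polylogarithmic in $1/\eps$. We prove the lower bound for statistical query algorithms and low-degree tests, and we match it with an algorithm that runs in polynomial time for fixed $\eps,k,q$. In particular, a small amount of diversity can deny efficient algorithms the entire $\sqrt{k}$-fold gain from batching. The computational gap previously known for discrete distributions was a factor of $\sqrt{\log 1/\eps}$.
\end{abstract}

\section{Introduction}

This paper concerns the limits of efficient algorithms for \emph{learning from untrusted batches}, a problem posed by Qiao and Valiant \cite{QV}. There are $N$ users, each of whom reports $k$ elements of $[n]$. An honest user $i$ samples them independently from a distribution $\mu_i$ within total variation distance $\omega$ of some center $\mu$. The remaining $\eps N$ users report whatever an adversary chooses.

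The task of estimating $\mu$ is well understood. The optimal error is $\Theta(\omega+\eps/\sqrt k)$ \cite{QV}, and Jain and Orlitsky \cite{JOa} reach $O(\omega+\eps\sqrt{\log(1/\eps)/k})$ in polynomial time. Chen, Li, and Moitra \cite{CLMb} obtain the same error for $s$-piecewise degree-$d$ distributions from $\widetilde O(s^2d^2\log^3(n)/\eps^2)$ batches, and the dependence on $sd$ was later made nearly linear \cite{JOc}. Recently, Kamath et al.\ \cite{KMMMU} showed that efficient statistical query (SQ) algorithms cannot remove the factor $\sqrt{\log 1/\eps}$ if the adversary may replace batches.

The term $\omega$ in these bounds has nothing to do with the adversary. It appears even for $\eps=0$, because the data do not determine $\mu$. What the data do determine is the distribution of the \emph{average honest user},
\[\barmu\triangleq\frac{1}{(1-\eps)N}\sum_{i\text{ honest}}\mu_i,\]
which is the usual target in federated learning. Although \cite{CLMb} state their theorem for $\mu$, their key geometric lemma is about $\barmu$. With the stopping threshold $O(\omega^2+\frac{\eps}{k}\log 1/\eps)$ used in their analysis, it bounds the error of their filter by
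\begin{equation}\label{eq:clm}
O\Big(\sqrt{\eps}\,\omega+\frac{\eps}{\sqrt k}\sqrt{\log 1/\eps}\Big)
\end{equation}
(see Sections 4.4 and 4.5 of \cite{CLMb}). In exponential time, $O(n/\eps^2)$ batches suffice to replace $\sqrt{\eps}\,\omega$ by $\eps\omega$ (Lemma~\ref{lem:cells}).

How far can an efficient algorithm improve on \eqref{eq:clm}? We answer this question for every polynomial number of batches. Define
\begin{equation}\label{eq:rate}
\sigma\triangleq\min\Big\{\omega,\sqrt{\frac{\omega}{k}}\Big\},\qquad
\err_q\triangleq\eps\omega+\frac{\eps}{\sqrt k}+\min\big\{\eps,\ \eps^{1-1/(2q)}\sigma\big\}.
\end{equation}

\begin{theorem}[Informal, see Theorems~\ref{thm:lower} and \ref{thm:upper}]\label{thm:informal}
Fix $\eps,\omega,k$ and an integer $q\ge 1$, and let $n$ grow.
\begin{enumerate}
\item To estimate $\barmu$ to error $c_q\cdot\err_q/\log^2(1/\eps)$, efficient SQ algorithms need $n^{q+1-o(1)}$ batches. Here $c_q>0$ depends only on $q$. Low-degree tests need as many for the associated testing problem.
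\item There is a polynomial-time algorithm which estimates $\barmu$ to error $O_q(\err_q\sqrt{\log 1/\eps})$ from $O(n^q\log n)$ batches.
\end{enumerate}
\end{theorem}

So the best efficient error is a staircase, which drops only at $N\approx n^2,n^3,\dots$. For piecewise polynomial distributions the same holds with $s(d+1)$ in place of $n$ (Corollary~\ref{cor:structured}). We point out three consequences.

\begin{description}
\item[The filter is optimal for $\omega\le 1/k$] In this range, no efficient SQ algorithm with subquadratically many batches beats both \eqref{eq:clm} and the empirical mean by more than logarithmic factors. For $\omega>1/k$, the term $\sqrt\eps\,\omega$ can be lowered to $\eps\omega+\sqrt{\eps\omega/k}$, and essentially no further.
\item[The gain from batching can vanish] Take $k=\eps^{-1/3}$ and $\omega=\sqrt\eps$. Error $\widetilde O(\eps/\sqrt k)=\widetilde O(\eps^{7/6})$ is attainable from $O(n/\eps^2)$ batches. An efficient SQ algorithm with subquadratically many batches has error $\Omega(\eps)$, which the empirical mean already achieves.
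\item[No fixed polynomial suffices] Take $k=\lceil\log^3(1/\eps)\rceil$ and $\omega=1/k$. Error $O(\eps/\log(1/\eps))$ is attainable from $O(n/\eps^2)$ batches. Efficient SQ algorithms need $n^{\Omega(\log(1/\eps)/\log\log(1/\eps))}$ batches even for error $\eps/100$.
\end{description}

The adversary in our lower bound only adds batches and never looks at the honest ones. The results also have limitations. They concern $\barmu$, since for $\mu$ the unavoidable error $\omega$ hides the effect. The lower bound is unconditional, but only for the two classes of algorithms named above. Our algorithm serves to show that this bound is tight, and its running time has a factor doubly exponential in $(k/\eps)^{O(q)}$. It would be interesting to remove that factor.

\subsection{High-Level Argument}

Split the domain into two secret halves, described by $v\in\{\pm1\}^n$, and let the bad batches be biased by $\Delta$ in direction $v$. This moves the mean by $\eps\Delta$. It also creates a correlation of $\eps\Delta^j$ among the signs of any $j$ samples in a batch. To hide $v$, we must cancel these correlations for all small $j$.

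\paragraph{Negative Correlations From Honest Users} For even $j$ this looks impossible, as the honest users contribute $\E\ip{\mu_i,v}^j\ge0$. But part of this quantity comes from \emph{repeated} symbols, and a repeated symbol agrees with itself whatever $v$ is. Suppose each user samples from the uniform distribution plus two small spikes, placed at random symbols of opposite signs. Then the signs of two \emph{distinct} symbols in a batch are negatively correlated, and this can offset the bad batches.

\paragraph{Spikes That Forget Their Signs} The spikes create a new leak. A symbol that appears twice is evidently a spike, and it is correlated with the other symbols in its batch. To stop the leak, we give each spike a random weight $\theta$ and multiply its intended sign by a random sign $\chi$ such that
\[\E[\chi\theta]>0,\qquad \E[\chi\theta^2]=\dots=\E[\chi\theta^D]=0.\]
A spike now carries its intended sign when it is sampled once, and essentially a random sign when it is sampled more often. The remaining correlations are exponentially small in $D$, so the adversary can afford to cancel them exactly.

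This works for weights up to $a\approx\min\{\omega,1/k\}$. A user has room for $\omega/a$ such spikes, which can produce a $j$-wise correlation of about $-(a\sqrt{\omega/a})^j\approx-\sigma^j$. Cancelling all orders up to $2q$ therefore requires $\eps\Delta^{2q}\lesssim\sigma^{2q}$, which gives \eqref{eq:rate}. The adversary cancels order $2q+1$ without help. What remains is a planted constraint satisfaction problem with threshold $n^{q+1}$.

\paragraph{Filtering Samples Before Batches} To show that nothing better is possible, we use a semidefinite program to search for a direction with large $2q$-wise correlation. We penalize solutions that are close to low rank. If the optimum is large, the solution identifies a sparse set of tuples that occur together too often. In an honest batch these tuples involve only about $\omega k$ samples, which we mask. If the optimum is small, the solution identifies a partition of $[n]$ into boundedly many cells that explains all the remaining correlation. We then estimate the masses of the cells by brute force.

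\subsection{Related Work}

Algorithms for untrusted batches appear in \cite{QV,CLMa,CLMb,JOa,JOb,JOc,KMMMU}, and \cite{ABLY} treats Euclidean means with heterogeneous users. All of them state their guarantees for the center. The lower bound closest to ours is that of \cite{KMMMU}, which is of order $\eps\min\{1,\sqrt{\log(1/\eps)/k}\}$ and uses identical users. In Byzantine optimization, an error of $\sqrt\eps$ times the heterogeneity is unavoidable when only the \emph{variance} across users is bounded \cite{KHJ}. In our model every user is close to the center, and the obstacle is purely computational.

Matching moments along a hidden direction is the method of \cite{DKS17,DKS22}. The passage from matched moments to lower bounds follows \cite{FPV,BBHLS}. Our users are signed versions of Kingman's paintbox \cite{Kin}, and their weights come from the duality between moment matching and polynomial approximation, as used in \cite{WY}. We also use the correction step of \cite{AGM} and an argument in the style of \cite{OZ} for distributions with limited independence. The algorithm draws on weak regularity \cite{FK} and on the contrast between local and global correlation \cite{BRS}. To our knowledge, the use of diverse honest users to cancel the adversary's correlations is new.

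\paragraph{Roadmap} Section~\ref{sec:prelim} defines the model and collects tools. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} gives the matching algorithm and the extension to structured distributions. Appendix~\ref{app:conc} contains the deferred concentration arguments.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}

\begin{itemize}[leftmargin=*]
\item Throughout, $0<\eps\le1/10$, $0<\omega\le1/2$, $q\ge1$ is an integer, $t\triangleq2q$, and $\sigma$ is as in \eqref{eq:rate}.
\item The uniform distribution on $[n]$ is $u$. The frequency vector of batch $i$ is $X_i$. For $S\subseteq[n]$ and $x\in\R^n$, write $x(S)=\sum_{a\in S}x_a$.
\item For $y\in\R^k$ and $j\le k$, let $U_j(y)$ be the average of $\prod_{l\in S}y_l$ over $S\subseteq[k]$ of size $j$, and let $\bar y\triangleq U_1(y)$.
\end{itemize}

\subsection{The Generative Model}

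Our algorithm works in the model of \cite{CLMb}.

\begin{definition}\label{def:model}
An \emph{$\eps$-corrupted, $\omega$-diverse} set of $N$ batches is formed as follows. Each of $(1-\eps)N$ good batches consists of $k$ independent draws from its own distribution $\mu_i$, where $\tv(\mu_i,\mu)\le\omega$. An adversary sees them, adds $\eps N$ elements of $[n]^k$, and shuffles the result. The good and bad indices are $S_G$ and $S_B$, and $\barmu\triangleq\frac1{|S_G|}\sum_{i\in S_G}\mu_i$.
\end{definition}

Our lower bound uses a special case in which the batches are i.i.d.

\begin{definition}
A \emph{random instance} is a distribution $P=(1-\frac\eps2)\E[\mu'^{\otimes k}]+\frac\eps2P_{\mathrm{bad}}$ on $[n]^k$, where $P_{\mathrm{bad}}$ is arbitrary and $\mu'$ is a random distribution that is always within $\omega$ of a fixed center. Its \emph{target} is $\E[\mu']$.
\end{definition}

Except with probability $e^{-\Omega(\eps N)}$, the adversary of Definition~\ref{def:model} can simulate $N$ draws from $P$: it adds $\mathrm{Bin}(N,\eps/2)$ draws from $P_{\mathrm{bad}}$ and fills its remaining slots with honest draws. Also, $\norm{\mu_i-\mu}_2\le2\omega$ gives $\E\,\tv(\barmu,\E[\mu'])\le\omega\sqrt{n/|S_G|}$. So the two notions of target agree once $N\gg n$.

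An \emph{SQ algorithm} accesses $P$ through the oracle $\mathrm{VSTAT}(M)$ of \cite{FGRVX}. Given $f:[n]^k\to[0,1]$ with $p=\E_P f$, the oracle may return any number within $\max\{1/M,\sqrt{p(1-p)/M}\}$ of $p$. The parameter $M$ plays the role of the number of batches. A function of $N$ batches has \emph{degree $h$} if it is a sum of arbitrary functions of at most $h$ batches each.

\subsection{Elementary Facts}

The first two facts supply the weights and the signs of the spikes.

\begin{fact}\label{fact:weights}
For any $a>0$ and integer $D\ge1$, there is a random pair $(\theta,\chi)\in[0,a]\times\{\pm1\}$ with $\E[\chi\theta]=\tau\triangleq a/(2D^2)$ and $\E[\chi\theta^c]=0$ for $2\le c\le D$.
\end{fact}
\begin{proof}
Markov's polynomial inequality says that $\tau|p'(0)|\le\max_{[0,a]}|p|$ whenever $\deg p\le D$. By the Hahn--Banach and Riesz theorems, the functional $p\mapsto\tau p'(0)$ is given by a signed measure on $[0,a]$ of total variation at most $1$. Draw $\theta$ from its absolute value, with any missing mass placed at $0$, and let $\chi$ be its sign at $\theta$.
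\end{proof}

\begin{fact}\label{fact:signs}
For $1\le j\le t\le m$, there is a random $w\in\{\pm1\}^m$ such that, for $1\le|S|\le t+1$,
\[\E\prod_{l\in S}w_l=-e^{-(t+1)}\tbinom mj^{-1/2}\cdot\one[|S|=j].\]
\end{fact}
\begin{proof}
Work under the uniform measure on the cube, and let $\phi=\binom mj^{-1/2}\sum_{|S|=j}\prod_{l\in S}w_l$. Every $f$ of degree at most $t+1$ satisfies $\norm f_2\le e^{t+1}\norm f_1$ \cite[Theorem 9.22]{OD}, and hence $|\E f\phi|\le e^{t+1}\norm f_1$. By Hahn--Banach, some $\psi$ with $\norm\psi_\infty\le e^{t+1}$ has $\E f\psi=\E f\phi$ for all such $f$. Give $w$ the density $1-e^{-(t+1)}\psi$.
\end{proof}

The next two facts show that $U_t$ cannot be very negative.

\begin{fact}\label{fact:perturb}
If $b\ge0$ and $|x-a^t|\le(|a|+b)^t-|a|^t$, then $x\ge\frac12a^t-(4tb)^t$.
\end{fact}
\begin{proof}
As $t$ is even, $x\ge2a^t-(|a|+b)^t$. If $|a|\ge3tb$, then $(|a|+b)^t\le e^{1/3}a^t\le\frac32a^t$. Otherwise $|a|+b\le4tb$.
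\end{proof}

\begin{fact}\label{fact:ustat}
If $k\ge t$, $y\in\R^k$, and $V=\sum_l(y_l-\bar y)^2$, then $U_t(y)\ge\frac12\bar y^t-(7t^{3/2}\sqrt V/k)^t$.
\end{fact}
\begin{proof}
We may assume $V>0$. Put $z_l=y_l-\bar y$. Since $\sum z_l=0$, every complex $\zeta$ satisfies $\prod_l|1+\zeta z_l|^2\le\exp(|\zeta|^2V)$. Cauchy's estimate on the circle $|\zeta|=\sqrt{j/V}$ gives $\binom kj|U_j(z)|\le(eV/j)^{j/2}$. As $\binom kj\ge(k/j)^j$, we get $|U_j(z)|\le b^j$ for $1\le j\le t$, where $b=\sqrt{etV}/k$. Now apply Fact~\ref{fact:perturb} to $U_t(y)=\sum_j\binom tj\bar y^{t-j}U_j(z)$.
\end{proof}

\section{Hard Instance and Analysis}\label{sec:lower}

In this section we prove our main result. Let $\kappa\triangleq\min\{1,\omega k\}$, and let $D$ be the least positive integer with
\begin{equation}\label{eq:D}
\big(6t\max\{1,\omega k\}\big)^q(\kappa/2)^D\le\eps/4.
\end{equation}

\begin{theorem}\label{thm:lower}
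Let $\eps\le10^{-t}$, let $n$ be even, and set
\[\Delta\triangleq\min\Big\{\frac14,\ \frac{\eps^{-1/t}\sigma}{70\sqrt t\,D^2}\Big\}.\]
There are random instances $P_0$ and $\{P_z\}_{z\in\{\pm1\}^{n/2}}$ such that $P_0$ has target $u$, and the target of each $P_z$ is at total variation distance at least $\eps\Delta/12$ from $u$. For every even $2\le h\le n/(16k^2)$, with $\Gamma\triangleq2(4k^2h/n)^{q+1}$, they satisfy the following.
\begin{enumerate}
\item For uniformly random $z$ and every degree-$h$ function $f$ of $N$ batches,
\[\big(\E_z\E_{P_z^N}f-\E_{P_0^N}f\big)^2\le(e^{N\Gamma}-1)\Var_{P_0^N}f.\]
\item No algorithm making at most $2^h/10$ queries to $\mathrm{VSTAT}(1/(8\Gamma))$ achieves error less than $\eps\Delta/24$ with probability at least $2/3$ on each of these instances.
\end{enumerate}
\end{theorem}

Section~\ref{sec:partitions} describes batches in a way that does not refer to $z$. Section~\ref{sec:components} defines the honest and bad batches and computes their correlations. Section~\ref{sec:cancel} mixes them so that the correlations cancel, and Section~\ref{sec:finish} completes the proof.

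\subsection{Signed Partitions}\label{sec:partitions}

Identify $[n]$ with $[n/2]\times\{\pm1\}$, and give the symbol $(x,b)$ the sign $v_z(x,b)=z_xb$. Exactly half of the symbols have each sign.

A \emph{signed partition} is a partition $\Pi$ of $[k]$ together with a sign $y_B$ for each block $B$. It generates a batch as follows: each block $B$ independently picks a uniformly random symbol of sign $y_B$, and writes it in all of its positions. For a measure on signed partitions, a partition $\pi$, and a set of blocks $J\subseteq\pi$, define
\[F(\pi,J)\triangleq\E\Big[\one[\Pi=\pi]\prod_{B\in J}y_B\Big].\]
This is linear in the measure. Call $(\pi,J)$ \emph{low} if $1\le|J|\le t+1$. Our goal is to make $F$ vanish on all low pairs.

Set
\[a\triangleq\frac{\kappa}{6tk},\qquad L\triangleq\lfloor\omega/a\rfloor-t,\qquad\tau\triangleq\frac a{2D^2}.\]
Then $\omega/a=6t\max\{1,\omega k\}$, so $L\ge\omega/(2a)\ge t$. Since $\omega a=\sigma^2/(6t)$, we have
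\begin{equation}\label{eq:rho}
\sqrt L\,\tau\ge\frac{\sigma}{7\sqrt t\,D^2}\ge10\,\eps^{1/t}\Delta.
\end{equation}

For $m\le L+t$, the \emph{$m$-spike partition} is generated as follows. Draw independent pairs $(\theta_l,\chi_l)_{l\in[m]}$ from Fact~\ref{fact:weights}, and put $\theta_0=1-\sum_l\theta_l$. Note that $\theta_0\ge1-\omega\ge1/2$. Each position independently goes to spike $l$ with probability $\theta_l$, and to the \emph{background} with probability $\theta_0$. The positions sent to one spike form a block, and each background position is a block of its own.

For a partition $\pi'$ of a subset of $[k]$, let $\beta(\pi')$ be the probability that the $L$-spike partition restricted to that subset equals $\pi'$. Finally, define
\[\Phi_j(\pi,J)\triangleq\beta(\pi\setminus J)\cdot\one[J\text{ consists of exactly $j$ blocks, all singletons}].\]

\subsection{Honest and Bad Batches}\label{sec:components}

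Let $\xi$ equal $\Delta$ with probability $1/(1+2^{-t-1})$ and $-2\Delta$ otherwise. Its moments are $m_j=\Delta^j\frac{1+(-2)^j2^{-t-1}}{1+2^{-t-1}}$, so
\begin{equation}\label{eq:moments}
m_1\ge2\Delta/3,\qquad0<m_j\le2\Delta^j\ \text{ for }j\le t,\qquad m_{t+1}=0.
\end{equation}

\begin{definition}
A \emph{shifted batch} uses the $L$-spike partition and an independent draw of $\xi$. The spikes get independent uniform signs. The background positions get independent signs of mean $\xi/\theta_0\in[-1,1]$.
\end{definition}

\begin{lemma}\label{lem:shifted}
For a shifted batch, $F=\sum_{j=1}^tm_j\Phi_j$ on low pairs.
\end{lemma}
\begin{proof}
Outcomes in which a block of $J$ comes from a spike contribute zero. So the blocks of $J$ must be background singletons. Given $\xi$ and the weights, each of them contributes a factor $\theta_0\cdot\xi/\theta_0=\xi$. The other positions form $\pi\setminus J$ with probability $\beta(\pi\setminus J)$. Now average over $\xi$ and use $m_{t+1}=0$.
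\end{proof}

\begin{definition}
For $j\in[t]$, a \emph{type-$j$ batch} uses the $(L+j)$-spike partition and an independent $w$ from Fact~\ref{fact:signs} with $m=L+j$. Spike $l$ gets the sign $w_l\chi_l$. The background positions get independent uniform signs.
\end{definition}

These batches are honest. Indeed, let $x_l$ be a uniformly random symbol of sign $w_l\chi_l$. A type-$j$ batch then consists of $k$ independent draws from
\begin{equation}\label{eq:user}
\mu'=\theta_0u+\sum_l\theta_l\delta_{x_l},
\end{equation}
and $\tv(\mu',u)\le\omega$. The key lemma says that their correlations have the same shape as those of a shifted batch, but the opposite sign. Let
\[C_j\triangleq e^{-(t+1)}\tbinom{L+j}j^{1/2},\qquad A_j\triangleq j!\,C_j\tau^j.\]

\begin{lemma}[Honest negative correlations]\label{lem:key}
For a type-$j$ batch, $\sum_{(\pi,J)\text{ low}}|F(\pi,J)+A_j\Phi_j(\pi,J)|\le\eps/4$.
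\end{lemma}
\begin{proof}
Fix a low pair. Outcomes in which a block of $J$ comes from the background contribute zero. In the other outcomes, the blocks of $J$ come from a set $S$ of $|J|$ distinct spikes, and the contribution has the factor $\E\prod_{l\in S}w_l$. Hence $F(\pi,J)=0$ unless $|J|=j$.

Suppose $J$ has $j$ blocks, of sizes $c_1,\dots,c_j$, and let $c=\sum_bc_b$. There are $j!\binom{L+j}j$ ways to assign distinct spikes to them, and all contribute equally. So
\begin{equation}\label{eq:F}
F(\pi,J)=-j!\,C_j\cdot\E\Big[H(\theta_1+\dots+\theta_j)\prod_{b=1}^j\chi_b\theta_b^{c_b}\Big].
\end{equation}
Here $H(x)$ is the probability that the remaining positions avoid the first $j$ spikes and form $\pi\setminus J$, given that these spikes have total weight $x$.

To compute $H$, compare with the $L$-spike partition built from the other $L$ spikes, and let $\theta_0\ge1/2$ be its background mass. Adding the first $j$ spikes lowers this mass to $\theta_0-x$. It therefore multiplies the probability of an assignment with $r\le k$ background positions by $(1-x/\theta_0)^r$. Averaging over weights and assignments, we find that $H$ is a polynomial of the form
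\[H(x)=\beta(\pi\setminus J)\sum_{i\ge0}\alpha_ix^i,\qquad\alpha_0=1,\quad|\alpha_i|\le(2k)^i/i!.\]

Substitute this into \eqref{eq:F}. The term with index $i$ expands into $j^i$ monomials of total degree $c+i$, in which each of $\theta_1,\dots,\theta_j$ appears. After multiplication by $\prod_b\chi_b$, their expectations are as follows.
\begin{itemize}
\item If $c+i=j$, then $i=0$ and all blocks of $J$ are singletons. The expectation is $\tau^j$, and this term contributes exactly $-A_j\Phi_j(\pi,J)$.
\item If $j<c+i\le D$, then some exponent lies between $2$ and $D$. The expectation is zero by independence and Fact~\ref{fact:weights}.
\item In all remaining cases $c+i>D$, and the expectation is at most $a^{c+i}$ in absolute value.
\end{itemize}
Therefore
\[|F(\pi,J)+A_j\Phi_j(\pi,J)|\le j!\,C_j\,\beta(\pi\setminus J)\sum_{i:\,c+i>D}a^{c+i}\frac{(2jk)^i}{i!}.\]
For fixed $J$, the numbers $\beta(\pi\setminus J)$ sum to $1$ over $\pi\supseteq J$. The number of ordered lists of $j$ disjoint blocks of total size $c$ is at most $\binom kcj^c\le(jk)^c/c!$. So the sum in the lemma is at most
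\[C_j\sum_{c+i>D}\frac{(jka)^c}{c!}\cdot\frac{(2jka)^i}{i!}=C_j\sum_{r>D}\frac{(3jka)^r}{r!}\le C_j(\kappa/2)^D,\]
where the last step uses $3jka\le\kappa/2\le1/2$. As $C_j\le(L+t)^q\le(\omega/a)^q$, the lemma follows from \eqref{eq:D}.
\end{proof}

\subsection{Cancelling the Correlations}\label{sec:cancel}

\begin{lemma}\label{lem:cancel}
There is a distribution $Q$ on signed partitions with $F=0$ on all low pairs and the following properties. For every $z$, the batch it generates is a random instance $P_z$ whose target is at distance at least $\eps\Delta/12$ from $u$. If the signs are replaced by independent uniform signs, it generates a random instance $P_0$ with target $u$.
\end{lemma}
\begin{proof}
Give shifted batches mass $\eps/4$, and give type-$j$ batches mass $p_j\triangleq\eps m_j/(4A_j)$. We first check that there is room for them. Since $j!\binom{L+j}j\ge L^j$, we have $A_j\ge e^{-(t+1)}(\sqrt L\tau)^j$. By \eqref{eq:rho}, \eqref{eq:moments}, and $10\eps^{1/t}\le1$,
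\[p_j\le\frac\eps2e^{t+1}(10\eps^{1/t})^{-j}\le\frac e2\Big(\frac e{10}\Big)^t.\]
Hence $\sum_jp_j\le1/4$.

By Lemmas~\ref{lem:shifted} and \ref{lem:key}, the terms $\Phi_j$ cancel, and the measure built so far has $\sum_{\text{low}}|F(\pi,J)|\le\eps/4$. For each low pair with $F(\pi,J)\ne0$, add bad batches of mass $|F(\pi,J)|$. They have partition $\pi$, and their signs are uniform subject to $\prod_{B\in J}y_B=-\mathrm{sign}\,F(\pi,J)$. This sets $F(\pi,J)$ to zero and affects no other low pair.

The bad mass is now at most $\eps/2$. Raise it to $\eps/2$, and raise the honest mass to $1-\eps/2$, using batches made of $k$ singletons with uniform signs. These are draws from $u^{\otimes k}$ and do not affect low pairs. This defines $Q$.

A uniformly random symbol of sign $y$ has density $1+yv_z$ with respect to $u$. So the mean of \eqref{eq:user} has density $1+v_z\sum_l\E[w_l]\,\E[\chi_l\theta_l]$. This equals $1-A_1v_z$ for type $1$, and $1$ for the other types. The target of $P_z$ thus has density $1-\alpha v_z$, where $\alpha\ge p_1A_1=\eps m_1/4\ge\eps\Delta/6$. Its distance from $u$ is $\alpha/2$.

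With uniform signs, the honest users still have the form \eqref{eq:user}, but each $x_l$ is uniform on $[n]$. So $P_0$ does not depend on $z$ and has target $u$.
\end{proof}

\subsection{Putting Everything Together}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the instances from Lemma~\ref{lem:cancel}. We may reveal the partition $\pi$ along with each batch, as this only helps the algorithm. Its law is the same under $P_0$ and $P_z$. Under $P_0$, the symbols $(x_B)_{B\in\pi}$ are independent and uniform given $\pi$. The likelihood ratio of $P_z$ with respect to $P_0$ is therefore
\[R_z=1+\sum_{J\subseteq\pi,\ |J|\ge t+2}c_{\pi,J}\prod_{B\in J}v_z(x_B),\qquad c_{\pi,J}\triangleq\frac{F(\pi,J)}{\Pr[\Pi=\pi]}\in[-1,1].\]
Let $z,z'$ be independent and uniform, and put $\rho=\frac2n\ip{z,z'}$. Since $\E_uv_z=0$ and $\E_uv_zv_{z'}=\rho$,
\[G\triangleq\E_{P_0}[(R_z-1)(R_{z'}-1)]=\E_\pi\sum_{|J|\ge t+2}c_{\pi,J}^2\,\rho^{|J|}.\]
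Khintchine's inequality gives $\norm\rho_p\le\sqrt{2p/n}$ for $p\ge2$. As $t+2\ge4$ and $4k^2h/n\le1/4$,
\begin{equation}\label{eq:G}
\norm G_h\le\sum_{j\ge t+2}\Big(\frac{ek}j\Big)^j\Big(\frac{2jh}n\Big)^{j/2}\le\sum_{j\ge t+2}\Big(\frac{4k^2h}n\Big)^{j/2}\le\Gamma.
\end{equation}

(\textbf{Low-degree tests}) The likelihood ratio of $N$ batches is $\sum_{I\subseteq[N]}\E_z\prod_{i\in I}(R_z^{(i)}-1)$, where $R_z^{(i)}$ is evaluated on batch $i$. Under $P_0^N$ the summands are orthogonal, with squared norms $\E G^{|I|}$. Those with $|I|>h$ are orthogonal to $f$. By \eqref{eq:G}, $\sum_{i=1}^h\binom Ni\E G^i\le e^{N\Gamma}-1$. The first claim follows by Cauchy--Schwarz.

(\textbf{Statistical queries}) Fix a query $f$. Let $p_0$ and $p_z$ be its means under $P_0$ and $P_z$, and put $\delta_z=|p_z-p_0|$. Since $h$ is even, Cauchy--Schwarz and \eqref{eq:G} give
\[\E_z\delta_z^h=\big\langle\E_z(R_z-1)^{\otimes h},(f-p_0)^{\otimes h}\big\rangle_{P_0^h}\le\big(\Gamma p_0(1-p_0)\big)^{h/2}.\]
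So except with probability $2^{-h}$ over $z$,
\[\delta_z^2\le4\Gamma p_0(1-p_0)\le4\Gamma\big(p_z(1-p_z)+\delta_z\big).\]
In that case $\delta_z\le\max\{8\Gamma,\sqrt{8\Gamma p_z(1-p_z)}\}$, so $p_0$ is a legal answer for $P_z$.

Now answer every query by its mean under $P_0$. A correct algorithm then outputs a point at distance less than $\eps\Delta/24$ from $u$ with probability at least $2/3$. By a union bound, all the answers are legal for $P_z$ with probability at least $9/10$. On a random $P_z$, the algorithm therefore succeeds with probability at most $1/3+1/10<2/3$.
\end{proof}

We now deduce the first part of Theorem~\ref{thm:informal}. Error $\Omega(\eps/\sqrt k)$ is unavoidable for any estimator \cite{QV}. So is $\Omega(\eps\omega)$, since an $\eps/2$-fraction of users at distance $\omega$ from all the others may or may not be honest. If $\eps>10^{-t}$, the last term of $\err_q$ is at most $10\eps\omega$. If $k\ge\eps^{-2}$, it is at most $\sqrt{\eps\omega/k}\le\eps(\omega+1/\sqrt k)$. In all other cases $D=O_q(\log1/\eps)$, and we apply Theorem~\ref{thm:lower} with $h$ an arbitrarily small power of $n$.

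For the second consequence listed in the introduction, take $q=1$. Then $\omega k=\eps^{1/6}$, so $D\le6$ and $\Delta=\Omega(1)$. For the third, take $q=\lfloor c\log(1/\eps)/\log\log(1/\eps)\rfloor$ with $c$ a small constant. Then $D=O(\log1/\eps)$, and $\Delta=1/4$ for small $\eps$.

\section{Filtering Algorithm and Analysis}\label{sec:upper}

We now show that the lower bound is tight.

\begin{theorem}\label{thm:upper}
There is a randomized algorithm \textsc{MaskAndLearn} which, given $N\ge(k/\eps)^{O(q)}n^q\log n$ $\eps$-corrupted, $\omega$-diverse batches, outputs a distribution $\hat\mu$ with
\[\tv(\hat\mu,\barmu)\le O\Big(\eps\omega+\frac\eps{\sqrt k}\big(q^{3/2}+\sqrt{\log1/\eps}\big)+q^2\eps^{1-1/(2q)}\sigma\Big)\]
with probability $1-\exp(-(\eps/k)^{O(q)}N)$. Its expected running time is $C(\eps,k,q)\cdot\mathrm{poly}(N)$.
\end{theorem}

The empirical mean $\nu\triangleq\frac1N\sum_iX_i$ has error $O(\eps)$. This accounts for the cap in \eqref{eq:rate}, and lets us assume $k\ge t$. We use the parameters
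\[\gamma\triangleq\eps k^{-q},\qquad\lambda\triangleq\frac{\gamma^2}{3tk^t},\qquad\Lambda\triangleq(\lambda\gamma^2)^{-2},\qquad R\triangleq\lceil12\omega k+\log_2(1/\gamma)\rceil.\]
We treat convex programs and eigendecompositions as exact. Solving them to high accuracy only changes the constants in front of $\gamma$ and $\lambda$.

\subsection{Learning on a Coarse Partition}

Our first subroutine is the linear programming estimator of \cite{QV}, adapted to the target $\barmu$. We analyze it in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:cells}
Let $N\ge Cn/\eps^2$ for a large constant $C$. With probability $1-e^{-\Omega(\eps^2N)}$, the following holds for all partitions $\mathcal P$ of $[n]$ at once. In time $2^{O(|\mathcal P|)}\mathrm{poly}(N,k)$, one can compute a distribution $\hat p$ on the cells of $\mathcal P$ that is within total variation distance $O(\eps\omega+\eps\sqrt{\log(1/\eps)/k})$ of the one induced by $\barmu$.
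\end{lemma}

\subsection{SDP for Finding Correlated Tuples}

A \emph{fiber} of a tensor indexed by $[n]^t$, or of a subset of $[n]^t$, is obtained by fixing all coordinates but one. A set $E\subseteq[n]^t$ is \emph{$\lambda$-thin for $\nu$} if each of its fibers has $\nu$-mass at most $\lambda$. A vector $g\in[-1,1]^n$ is \emph{balanced} for a partition $\mathcal P$ if $\sum_{x\in C}\nu_xg_x=0$ for every cell $C$.

\begin{lemma}[Thin set or coarse partition]\label{lem:dichotomy}
There is a fixed family $\mathcal E_0$ of subsets of $[n]^t$, with $\log|\mathcal E_0|=O(q\gamma^{-3}n^q\log n)$, for which the following holds. Given $\nu$ and a measure $W$ on $[n]^t$ of mass at most $1$, one can find in expected polynomial time either
\begin{enumerate}[label=(\alph*)]
\item a set $E'\in\mathcal E_0$ which is $\lambda$-thin for $\nu$ and has $W(E')>\gamma$, or
\item a partition $\mathcal P$ of $[n]$ into $\exp((k/\eps)^{O(q)})$ cells of positive $\nu$-mass, such that $\ip{W,g^{\otimes t}}\le5\gamma$ for all balanced $g$.
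\end{enumerate}
\end{lemma}
\begin{proof}
Consider pairs $(T,\Sigma)$, where $T\in[-1,1]^{[n]^t}$ is positive semidefinite as an $n^q\times n^q$ matrix, $\Sigma\in[-1,1]^{n\times n}$ is symmetric, and $\Sigma\succeq ff^\top$ for every fiber $f$ of $T$. By Schur complements, these are semidefinite constraints. They hold for $(g^{\otimes t},gg^\top)$ whenever $g\in[-1,1]^n$. Write $\ip{\Sigma,\Sigma'}_\nu=\sum_{x,x'}\nu_x\nu_{x'}\Sigma_{xx'}\Sigma'_{xx'}$, and let $(T,\Sigma)$ maximize the concave function
\[\ip{W,T}-\Lambda\norm\Sigma_\nu^2.\]
Since $(0,0)$ is feasible, $\norm\Sigma_\nu\le\Lambda^{-1/2}=\lambda\gamma^2$.

Suppose first that $\ip{W,T}>4\gamma$. Every fiber $f$ satisfies
\[\norm f_{L^2(\nu)}^4\le\ip{\Sigma,ff^\top}_\nu\le\norm\Sigma_\nu\norm f^2_{L^2(\nu)}.\]
So $\norm f_{L^2(\nu)}^2\le\lambda\gamma^2$, and $\{T>\gamma\}$ is $\lambda$-thin by Markov's inequality.

The matrix $T$ is the Gram matrix of $n^q$ vectors of norm at most $1$. By the Johnson--Lindenstrauss lemma, a random projection to dimension $r=O(q\gamma^{-2}\log n)$ preserves all their inner products to within $\gamma/2$ with probability at least $1/2$. Repeat until it does, and round the coordinates to multiples of $\gamma/(10\sqrt r)$. The new Gram matrix $\widetilde T$ is entrywise within $\gamma$ of $T$. Put $E'=\{\widetilde T>2\gamma\}$. Each rounded vector is one of $O(1/\gamma)^r$ grid points, so $E'$ lies in a fixed family of the stated size. Finally, $\{T>3\gamma\}\subseteq E'\subseteq\{T>\gamma\}$. Hence $E'$ is $\lambda$-thin and $W(E')\ge\ip{W,T}-3\gamma>\gamma$.

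Suppose next that $\ip{W,T}\le4\gamma$. First-order optimality gives, for every $g\in[-1,1]^n$,
\begin{equation}\label{eq:opt}
\ip{W,g^{\otimes t}}\le\ip{W,T}+2\Lambda\ip{\Sigma,gg^\top-\Sigma}_\nu\le4\gamma+2\Lambda\ip{\Sigma,gg^\top}_\nu.
\end{equation}
On the support of $\nu$, write $\Sigma=\sum_l\alpha_l\phi_l\phi_l^\top$, where the $\phi_l$ are orthonormal in $L^2(\nu)$, $\alpha_l\ge0$, and $\sum\alpha_l\le1$. Let $\zeta=\gamma/(4\Lambda)$. There are at most $1/\zeta$ indices with $\alpha_l>\zeta$. For each of them, round $\phi_l$ to a multiple of $\zeta$ where $|\phi_l|\le1/\zeta$, and to zero elsewhere. This changes $\phi_l$ by at most $2\zeta$ in $L^1(\nu)$.

Let $\mathcal P$ consist of the joint level sets of the rounded functions, with symbols of $\nu$-mass zero added to any cell. It has at most $(3/\zeta^2)^{1/\zeta}$ cells. A balanced $g$ is orthogonal to every rounded function, so
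\[\ip{\Sigma,gg^\top}_\nu=\sum_l\alpha_l\ip{g,\phi_l}_{L^2(\nu)}^2\le4\zeta^2+\zeta\le2\zeta.\]
Substituting into \eqref{eq:opt} gives (b).
\end{proof}

\subsection{Algorithm Specification}

Let $E\subseteq[n]^t$, and let $x\in[n]^k$ be a batch. A position is \emph{masked} if it belongs to some tuple $(j_1,\dots,j_t)$ of distinct positions with $(x_{j_1},\dots,x_{j_t})\in E$. The batch \emph{survives} if at most $R$ positions are masked.

Define a measure $W_E$ on $[n]^t$ as follows. Pick one of the $N$ batches and an ordered tuple of $t$ distinct positions, both uniformly at random. Record the symbols in those positions if the batch survives and none of the $t$ positions is masked, and record nothing otherwise. For $g\in[-1,1]^n$, put
\[\Psi_{E,g}(x)\triangleq\one[x\text{ survives}]\cdot U_t(y),\qquad\text{where }y_j\triangleq g_{x_j}\one[j\text{ is not masked}].\]
Then $\ip{W_E,g^{\otimes t}}$ is the average of $\Psi_{E,g}$ over the $N$ batches.

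\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} \textsc{MaskAndLearn}
\begin{enumerate}[itemsep=0pt]
\item Set $E\gets\emptyset$.
\item While Lemma~\ref{lem:dichotomy} applied to $W_E$ returns a set $E'$, set $E\gets E\cup E'$. Let $\mathcal P$ be the partition that it finally returns.
\item Compute $\hat p$ from Lemma~\ref{lem:cells}, and set $b\gets\frac1{(1-\eps)N}\sum_{i\text{ survives}}X_i$.
\item For each cell $C$ and each $x\in C$, set $\tilde\mu_x\gets b_x+(\hat p(C)-b(C))\,\nu_x/\nu(C)$.
\item Output the distribution $\hat\mu$ closest to $\tilde\mu$ in $L_1$.
\end{enumerate}
\end{minipage}}
\end{center}

We have $W_{E\cup E'}\le W_E$ pointwise and $W_{E\cup E'}(E')=0$. So each iteration lowers the mass of $W_E$ by more than $\gamma$, and there are at most $1/\gamma$ iterations.

\subsection{Deterministic Condition}

Let $\mathcal E$ be the family of unions of at most $1/\gamma$ members of $\mathcal E_0$, each of which is $3\lambda$-thin for $\barmu$. This family does not depend on the samples. We prove the following in Appendix~\ref{app:conc}.

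\begin{lemma}[Regularity of good batches]\label{lem:reg}
For $N$ as in Theorem~\ref{thm:upper}, with the probability stated there, the following hold for all $E\in\mathcal E$ and $g\in[-1,1]^n$.
\begin{enumerate}[label=(\Roman*)]
\item $\norm{\frac1{|S_G|}\sum_{i\in S_G}X_i-\barmu}_1\le\lambda$.
\item All but a $3\gamma$-fraction of the good batches survive.
\item The average of $\Psi_{E,g}$ over the good batches is at least $-(20t^2\sigma)^t-6\gamma$.
\end{enumerate}
\end{lemma}

Condition (III) is the converse of Lemma~\ref{lem:key}. It says that honest users cannot produce a negative $t$-wise correlation much larger than $\sigma^t$, whichever thin set is masked.

\subsection{Analyzing the Filter}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume the events of Lemmas~\ref{lem:cells} and \ref{lem:reg}. By (I), $\barmu(S)\le2\nu(S)+\lambda$ for every $S\subseteq[n]$. So the final set $E$ lies in $\mathcal E$.

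Fix a balanced $g$. Let $S_B'$ be the set of surviving bad batches, and let $\bar y_i$ be the mean of the vector $y$ associated with batch $i$. We know that $\ip{W_E,g^{\otimes t}}\le5\gamma$. Apply (III) to the good batches, and apply Fact~\ref{fact:ustat} with $V\le k$ to those in $S_B'$. This gives
\[\frac1{2N}\sum_{i\in S_B'}\bar y_i^{\,t}\le11\gamma+(20t^2\sigma)^t+\eps\big(7t^{3/2}/\sqrt k\big)^t.\]
Since $|S_B'|\le\eps N$ and $\gamma=\eps k^{-t/2}$, H\"older's inequality yields
\[\frac1N\sum_{i\in S_B'}|\bar y_i|\le O\big(t^2\eps^{1-1/t}\sigma+t^{3/2}\eps/\sqrt k\big).\]
For a surviving batch,
\[|\ip{X_i,g}-\bar y_i|\le\min\{1,R/k\}=O\big(\omega+(t+\sqrt{\log1/\eps})/\sqrt k\big).\]
By (I) and (II),
\[|\ip{b-\barmu,g}|\le\lambda+3\gamma+\frac2N\sum_{i\in S_B'}|\ip{X_i,g}|.\]
The last three displays show that $|\ip{b-\barmu,g}|$ obeys the bound in the theorem.

Now take any $v\in[-1,1]^n$. Write $v=v'+2g$, where $v'$ is the $\nu$-average of $v$ on each cell, so that $g$ is balanced. By construction, $\tilde\mu$ has cell masses $\hat p$, and $\ip{\tilde\mu,g}=\ip{b,g}$. So Lemma~\ref{lem:cells} bounds $\ip{\tilde\mu-\barmu,v'}$, and the previous paragraph bounds $\ip{\tilde\mu-\barmu,g}$. Together they bound $\norm{\tilde\mu-\barmu}_1$. The final projection at most doubles the error.
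\end{proof}

\subsection{Structured Distributions}

A distribution is \emph{$s$-piecewise degree-$d$} if $[n]$ splits into $s$ intervals, on each of which it agrees with a polynomial of degree at most $d$. Let $K=s(d+1)$. We use a result of \cite{ADLS}, in the form given in \cite[Lemma 5.1]{CLMa}. Suppose $\barmu$ is $\eta$-close to such a distribution, and $\hat\mu$ agrees with $\barmu$ to within $\zeta$ on every union of $K$ intervals. Then $\hat\mu$ can be converted in polynomial time into an estimate with total variation error $O(\zeta+\eta)$.

\begin{corollary}\label{cor:structured}
Let $s\ge2$ and $K\le n$. Theorem~\ref{thm:lower} holds with $2\lfloor(s-1)(d+1)/2\rfloor$ in place of $n$, even if the target and all honest users are $s$-piecewise degree-$d$. Conversely, if $\barmu$ is $\eta$-close to an $s$-piecewise degree-$d$ distribution, then $(k/\eps)^{O(q^2)}K^q\log n$ batches suffice to obtain the error of Theorem~\ref{thm:upper} plus $O(\eta)$, in polynomial time for fixed $\eps,k,q$.
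\end{corollary}
\begin{proof}
By interpolation, every distribution on the first $(s-1)(d+1)$ symbols is $s$-piecewise degree-$d$. This gives the lower bound.

For the upper bound, greedily split $[n]$ into $O(K/\gamma)$ intervals, called bins, each of which is a singleton or has $\nu$-mass at most $\gamma/K$. Run \textsc{MaskAndLearn} with the bins as symbols, and spread the estimated mass of each bin uniformly over it. By a union bound, the events of Lemmas~\ref{lem:cells} and \ref{lem:reg} hold for all $n^{O(K/\gamma)}$ possible choices of bins. A union of $K$ intervals cuts at most $2K$ bins. These have total $\nu$-mass at most $2\gamma$, and hence $\barmu$-mass $O(\gamma)$ by (I). So the error on such a union is at most twice the error on the bins, plus $O(\gamma)$. Now apply the result quoted above.
\end{proof}

\appendix
\section{Concentration}\label{app:conc}

Both proofs use that $\tv(\mu_i,\barmu)\le2\omega$ for every $i\in S_G$.

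\subsection{Proof of Lemma~\ref{lem:cells}}

Let $r=2\omega+\sqrt{\ln(1/\eps)/k}$, so that $r\ge1/\sqrt k$. Fix $S\subseteq[n]$, and put $Z_i=X_i(S)-\barmu(S)$. For good $i$, Hoeffding's inequality gives $\Pr[|Z_i|>2\omega+x]\le2e^{-2kx^2}$. Integrating, we get $\E(|Z_i|-r)_+\le2\eps^2/\sqrt k\le\eps r$.

Changing one sample changes $Z_i$ by at most $1/k$. By McDiarmid's inequality and a union bound over all $2^n$ sets $S$, with the stated probability,
\[\Big|\frac1{|S_G|}\sum_{i\in S_G}Z_i\Big|\le\eps r\qquad\text{and}\qquad\frac1{|S_G|}\sum_{i\in S_G}(|Z_i|-r)_+\le2\eps r.\]
At most $3\eps N<N/2$ batches then have $|Z_i|>2r$. So the median of the $X_i(S)$ is within $2r$ of $\barmu(S)$.

Clip each $X_i(S)$ to the interval of radius $3r$ around the median. This moves a good value by at most $(|Z_i|-r)_+$, and leaves every value within $5r$ of $\barmu(S)$. The mean of the clipped values is therefore within $8\eps r$ of $\barmu(S)$.

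By linear programming, find a distribution $\hat p$ on the cells that is within $8\eps r$ of this estimate for every union of cells $S$. The cell masses of $\barmu$ are feasible, and any two feasible points are within $16\eps r$ in total variation distance. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Condition (I) follows from Hoeffding's inequality and a union bound over $\{\pm1\}^n$. For the other two conditions, we first bound expectations for a fixed $E\in\mathcal E$, a fixed $g$, and a fixed good batch $i$.

Generate each sample as a mixture. It is \emph{ordinary} if it comes from the part $\min(\mu_i,\barmu)$ of $\mu_i$, and \emph{special} if it comes from $(\mu_i-\barmu)_+$. A sample is special with probability $\omega_i\le2\omega$. Let $\ell$ be the number of special samples. Since $R\ge6\E\ell$, the Chernoff bound gives $\Pr[\ell>R]\le2^{-R}\le\gamma$.

The set $E$ is $(3\lambda/\gamma)$-thin for $\barmu$. Fix a tuple of positions and one position in it, and condition on the other $t-1$ samples. The probability that the chosen position is ordinary and the tuple lands in $E$ is at most $3\lambda/\gamma$. By a union bound, some tuple containing an ordinary sample lands in $E$ with probability at most $tk^t\cdot3\lambda/\gamma=\gamma$.

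Define $y'$ in the same way as $y$, except that only tuples of special samples cause masking. Outside an event of probability $2\gamma$, we have $y=y'$ and the batch survives. Hence
\begin{equation}\label{eq:exp}
\Pr[\text{batch $i$ does not survive}]\le2\gamma,\qquad\E\Psi_{E,g}\ge\E U_t(y')-4\gamma.
\end{equation}
Condition on the positions and values of the special samples. The special entries of $y'$ are then fixed. The ordinary entries are independent, with a common mean $m\in[-1,1]$ that does not depend on the conditioning. We claim that $\E U_t(y')\ge-(20t^2\sigma)^t$.

(\textbf{Case $\omega k\ge1$}) As $U_t$ is multilinear, its conditional expectation is its value on the vector whose ordinary entries are replaced by $m$. The squared deviations of this vector from $m$ sum to at most $4\ell$, so it has $V\le4\ell$. Fact~\ref{fact:ustat} and the binomial moment bound $\E\ell^q\le(\E\ell+q)^q\le(2t\omega k)^q$ give
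\[\E U_t(y')\ge-(14t^{3/2}/k)^t\,\E\ell^q\ge-\big(20t^2\sqrt{\omega/k}\big)^t.\]

(\textbf{Case $\omega k<1$}) By symmetry, $\E U_t(y')=\E[y_1'\cdots y_t']$. Split this expectation according to the set $J\subseteq[t]$ of special positions among the first $t$, and put $m'=(1-\omega_i)m$. The term $J=\emptyset$ equals $m'^t$. Every other term has absolute value at most $(2\omega)^{|J|}|m'|^{t-|J|}$. Fact~\ref{fact:perturb} gives $\E U_t(y')\ge-(8t\omega)^t$. This proves the claim.

Finally, $\Psi_{E,g}$ takes values in $[-1,1]$ and is $t$-Lipschitz in $g$ with respect to $\norm\cdot_\infty$. Take a $(\gamma/t)$-net of $[-1,1]^n$, of size $O(t/\gamma)^n$. We have $\log|\mathcal E|=O(q\gamma^{-4}n^q\log n)$. By Hoeffding's inequality and a union bound over $\mathcal E$ and the net, the averages in (II) and (III) are all within $\gamma$ of their expectations, with the stated probability. Together with \eqref{eq:exp} and the claim, this proves (II) and (III). \qed

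\end{document}
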